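# A Square-Root Law for Adaptivity in Concomitant Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In concomitant group testing, a population of $n$ items contains $m$ disjoint hidden sets of size at most $s$, and a test is positive exactly when it meets all of them. We ask how many stages a randomized algorithm needs in order to recover the sets with an order-optimal number of tests. Previously, three stages were known to suffice for $m=2$ with known set sizes, and $O(m\log n)$ stages for general $m$. We show that for every fixed $m\ge3$ the answer is exactly $2+\lceil\sqrt{m-2}\,\rceil$, and that exactly one stage can be saved when $s=n^\theta$ with $\theta\in(0,1)$. More generally, we determine the optimal number of tests up to a constant factor for every fixed $m\ge2$, every number of stages, and every $s\le n/(2m)$. For example, with four sets, two stages and $s=n^\theta$, it is $\Theta(s^{4/3}\log^{2/3}n)$. Our algorithms need only the upper bound $s$, whereas our lower bounds hold even when each set size is known to within a constant factor.

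## I. Introduction

Group testing seeks a hidden set of defective items using tests that report whether a pool contains a defective. Tests are run in stages, and each stage may depend on the outcomes of the earlier ones. In the standard model, two stages already give the optimal order of tests.

Bui and Scarlett [1] introduced *concomitant group testing* (ConcGT), in which a positive outcome requires an item from each of $m$ disjoint *semi-defective sets*. In this paper, we determine how much adaptivity this requirement costs, as a function of $m$.

### A. Motivation

In ConcGT, small sets mask large ones. A random pool is informative about a large set only if it is sparse enough to have a fair chance of missing that set. Such a pool usually misses the small sets, and is then negative regardless of the large one.

Removing the masks one at a time would take about $m$ stages. The known results for $m=1,2$ might instead suggest that a universal constant suffices. We will see that the correct answer is about $\sqrt m$.

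### B. Problem formulation

**Problem 1.** Let $m\ge2$ and $n\ge2ms$. There are unknown disjoint nonempty sets $S_1,\dots,S_m\subset[n]$, each of size at most $s$. A test $A\subseteq[n]$ is positive if and only if it meets every $S_i$. Given $(n,m,s)$, the task is to output the unordered family $\{S_1,\dots,S_m\}$.

Let $T_r$ be the least $T$ for which some randomized algorithm, using at most $r$ stages and at most $T$ tests, succeeds with probability at least $0.99$ on every instance. Throughout, $m$ is fixed, implied constants depend only on $m$, and logarithms are natural. We write
$$q=\max\{1,\lceil\sqrt{m-2}\,\rceil\},\qquad Q=\min\{s\log n,\;n\}.$$
Note that $Q\ge s$.

**Counting bound:** Fix $S_1,\dots,S_{m-1}$ to be singletons, and let $S_m$ be a uniformly random $s$-subset of the other items. Any algorithm with $T$ tests then succeeds with probability at most $2^T/\binom{n-m+1}{s}$. Hence, as in [1], for every $r$,
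$$T_r=\Omega\big(s\log(n/s)\big).\tag{1}$$

### C. Related work

**Standard group testing.** See [2] for a survey. Two stages attain $O(s\log(n/s))$ tests [3]. For one stage and small error probability, the optimal order is $Q$, as shown by Bay, Price and Scarlett [4], building on [5], [6].

**Concomitant group testing.** The closest work is [1]. For $m=2$, with sizes $s_{\min}\le s_{\max}$ known to within constant factors, it gives randomized designs with one, two and three stages. They use $O(\frac{s_{\max}^2}{s_{\min}}\log n)$, $O(s_{\max}\log n)$ and $O(s_{\max}\log\frac n{s_{\max}})$ tests, respectively. For larger fixed $m$, it attains (1) deterministically in $O(m\log n)$ stages, and it leaves designs with up to three stages as a direction for future work. Its only lower bound for ConcGT is the counting bound.

### D. Connection to learning a hidden hypermatching

A test is negative exactly when its complement contains some $S_i$. Thus Problem 1 is equivalent to learning a hypergraph with $m$ disjoint edges from edge-detecting queries. Without disjointness, $\Omega((s/m)^{m-1})$ queries are needed even adaptively [7].

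D'yachkov et al. [8] attain the counting bound in two stages for almost all instances when both $m$ and $s$ are fixed, but the size of their first stage is exponential in $s$. Balkanski, Hanguir and Wang [9] allow any number of disjoint edges. They use $O(n\log^5n)$ queries in $O(\log^3n)$ rounds, and prove that polynomially many queries require $\Omega(\log\log n)$ rounds. Their hard instances have an unbounded number of edges.

We borrow two ideas from [9]: treating the sets in increasing order of size, and building hard instances from layers that are exposed one per stage. Layered instances go back to Karp, Upfal and Wigderson [10]; see also [11].

### E. Contributions

Our first result gives the exact number of stages.

**Theorem 1 (Number of stages).** *For every fixed $m\ge2$, the following hold uniformly over $n\ge2ms$.*

*(i) $T_q=\Omega(s^{1+\delta})$ for some $\delta=\delta(m)>0$.*

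*(ii) $T_{q+1}=\Theta(Q)$.*

*(iii) $T_r=\Theta(s\log(n/s))$ for all $r\ge q+2$.*

For $s=n^\theta$ with fixed $\theta\in(0,1)$, it follows that $q+1$ stages are necessary and sufficient to attain (1). If $s=n^{1-o(1)}$ and $s=o(n)$, then $Q=\omega(s\log(n/s))$, and the answer is $q+2$. In both regimes, ConcGT needs exactly $q$ more stages than standard group testing.

Our second result covers all remaining numbers of stages.

**Theorem 2 (Stages versus tests).** *For $1\le r\le q$, we have $T_r=\Theta(\max\{Q,\Psi_r\})$, where*
$$\Psi_r=\max_{\ell}\big(s\,Q^{1/\ell_r}\big)^{1/H(\ell)},\qquad H(\ell)=\sum_{t=1}^r\frac1{\ell_t},\tag{2}$$
*and the maximum is over positive integers $\ell_1,\dots,\ell_r$ with sum $m-1$.*

The upper bounds are proved in Section II, and the lower bounds in Section III. Both sections use the estimate $\Psi_r\le s^{m-1}Q\le n^m$, which is immediate from (2).

### F. Comparisons

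Table I evaluates the theorems for small $m$. In general, the exponent of $s$ is $m/r^2+O(1)$ with an absolute implied constant. Indeed, $H(\ell)\ge r^2/(m-1)$, with near equality when the $\ell_t$ are balanced.

| $m$ | 1 stage | 2 stages | 3 stages | 4 stages |
|---|---|---|---|---|
| 2 | $s^2L$ | $sL$ | $sL$ | $sL$ |
| 3 | $s^3L$ | $sL$ | $sL$ | $sL$ |
| 4 | $s^4L$ | $s^{4/3}L^{2/3}$ | $sL$ | $sL$ |
| 5 | $s^5L$ | $s^{3/2}L^{3/4}$ | $sL$ | $sL$ |
| 6 | $s^6L$ | $s^{9/5}L^{3/5}$ | $sL$ | $sL$ |
| 7 | $s^7L$ | $s^2L^{2/3}$ | $s^{12/11}L^{6/11}$ | $sL$ |

*Table I. The order of $T_r$ for $s=n^\theta$, $\theta\in(0,1)$, where $L=\log n$.*

For $m=2$, Theorem 1 removes the assumption of known sizes from the two- and three-stage bounds of [1], and shows that the third stage is necessary. Unlike [1], we do not pursue sublinear decoding time.

### G. Overview of techniques

Suppose that $\ell$ sets of about equal size mask a set that is $\rho$ times larger. A test meets all of the former and misses the latter with probability $O(\rho^{-\ell})$. A stage of $T$ tests can therefore deal with these $\ell$ sets and advance the accessible size by a factor of about $T^{1/\ell}$, but no further.

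After $t$ stages, the accessible size is $T^{1/\ell_1+\dots+1/\ell_t}$. By the Cauchy–Schwarz inequality, this is at least $T^{t^2/m}$. For $T\approx s$, it reaches $s$ when $t\approx\sqrt m$.

The main difficulty is that identifying an item of a masking set costs a logarithmic factor, which we cannot afford. We instead locate such items *partially*, with a precision that depends on the spare budget, and record the result as weights on the items.

## II. Randomized Designs

**Notation:** For the analysis, label the sets so that their sizes $s_i=|S_i|$ satisfy $s_1\le\dots\le s_m$. Write $\langle u\rangle=\max\{1,u\}$. A *key* for $S_j$ is a set that misses $S_j$ and meets every other $S_i$. As observed in [1], a key reduces the recovery of $S_j$ to standard group testing. Our main task is the following.

**Proposition 1.** *Let $0\le g\le q$, $T\ge s$ and $N\ge1$. Suppose that*
$$T^{1/\ell_1+\dots+1/\ell_g}\,N^{1/\ell_{g+1}}\ge s\tag{3}$$
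*for all positive integers $\ell_1,\dots,\ell_{g+1}$ with sum at most $m-1$. Then a $g$-stage algorithm with $O(T)$ tests outputs $O(N)$ sets that, with probability at least $0.999$, include a key for every $S_j$.*

### A. Two subroutines

**Weighted sampling:** Given weights $\lambda:[n]\to[1,\infty)$, a *pool at level* $y>0$ includes each item $v$ independently with probability $\min\{1/2,\lambda(v)/y\}$. Let $w_i=\sum_{v\in S_i}\lambda(v)$, so that $w_i\ge s_i$. We call the weights *$C$-balanced* if
$$\sum_{v\in S_i}\min\{1/2,\lambda(v)/s_i\}\le C\quad\text{for every }i.$$

**Lemma 1.** *Let $A$ be a pool at level $y$ for $C$-balanced weights. The variables $Z_i=|A\cap S_i|$ are independent, and:*

*(a) $\Pr[Z_i\ge1]\ge1/(4\langle y/w_i\rangle)$.*

*(b) If $s_i\le y$, then $\Pr[Z_i=0]\ge4^{-C}$ and $\Pr[Z_i=1\mid Z_i\ge1]\ge4^{-C}$.*

*(c) If $s_i>y$, then $\mathbb E[Z_i\mid Z_i\ge1]\le(1+C)s_i/y$.*

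*Proof.* Independence follows from disjointness. With $u=\min\{1/2,w_i/y\}$, we have $u\le\mathbb EZ_i\le C\langle s_i/y\rangle$. Part (a) follows from $\Pr[Z_i\ge1]\ge1-e^{-u}\ge u/2$. The first claim of (b) follows from $1-p\ge4^{-p}$ for $0\le p\le1/2$.

For the conditional claims, order $S_i$ and condition on its first included item. The later items keep their original distribution, so the same estimates apply to them. ∎

**Sifting:** To *sift* a set $A$ with accuracy $\varepsilon\in(0,1]$, test $\lceil2^{m+1}\log(1/\varepsilon)\rceil$ independent uniformly random subsets of $A$. The result $B$ is the intersection of $A$ with all the positive subsets. These tests can be run in the same stage as the test on $A$. Call $v\in A$ *essential* if $A\cap S_i=\{v\}$ for some $i$.

**Lemma 2.** *If $A$ is positive, then $B$ contains every essential item, and contains each other item of $A$ with probability at most $\varepsilon$.*

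*Proof.* Every positive subset contains all essential items. If $v$ is not essential, then $A\setminus\{v\}$ contains a positive set of $m$ items. A random subset contains those items and omits $v$ with probability $2^{-m-1}$. ∎

### B. Finding keys

#### 1) Encoding procedure

For $t\ge0$ and $0\le k\le m-1$, define the *target level* $x_t(k)=T^{h_t(k)}$, where
$$h_t(k)=\min\Big\{\sum_{u=1}^t\frac1{\ell_u}\;:\;\ell_u\in\mathbb Z_{\ge0},\ \sum_{u=1}^t\ell_u\le k\Big\}$$
and $1/0$ is read as $2$. In particular, $x_0(k)=1$ and $1\le x_t(k)\le T^{2t}$.

**Algorithm 1 (Candidate keys).** Start with $\lambda\equiv1$.

1. In stage $t=1,\dots,g$, perform steps (a) and (b) in parallel for $k=0,\dots,m-2$, with $X_k=x_t(k)$. Then perform step (c).
   - (a) For every power of two $K$ with $1\le K\le X_k$, draw $\lceil T/K\rceil$ independent pools at level $X_k/K$. Test each pool, and sift it with accuracy $K^{-m^2-1}$.
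   - (b) Let $K_k$ be the smallest $K$ that gave a positive pool, giving up if there is none. Let $A_k$ be the first positive pool for this $K$, and let $B_k$ be its sifted set. Put $z_k=X_k/K_k$.
   - (c) For every $k$, add $X_kK_k^{m^2}$ to the weight of each item of $B_k$.
2. Let $z$ be the value of $z_{m-2}$ in stage $g$, or $z=1$ if $g=0$. Using the final weights, output one pool at level $z$. Also output $\lceil N/K\rceil$ pools at level $s/K$ for every power of two $K$ with $1\le K\le N$. These pools are not tested.

#### 2) Correctness

For $t\ge1$, the target levels satisfy
$$x_t(k)\le x_{t-1}(i)\,T^{1/(k-i)}\quad(i<k),\qquad x_t(k+1)\le x_t(k)\,T^{-1/m^2}\quad(k\le m-2).\tag{4}$$
For the first inequality, append $\ell_t=k-i$ to a minimizer for $h_{t-1}(i)$. For the second, increase one entry of a minimizer for $h_t(k)$ by one.

Define $G_t(0,y)=1$ and, for $j\ge1$,
$$G_t(j,y)=\max_{0\le k<j}\big\langle y/x_t(k)\big\rangle^{j-k}.$$
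The first inequality in (4) gives $(y/x_{t-1}(i))^{k-i}\le T(y/x_t(k))^{k-i}$. Hence
$$G_{t-1}(k,y)\le\big\langle Ty/x_t(k)\big\rangle\quad\text{whenever }y\le x_t(k).\tag{5}$$

After stage $t$, we maintain the invariant
$$\prod_{i\le j}\langle y/w_i\rangle\le G_t(j,y)\quad\text{for all }0\le j\le m-1\text{ and }0<y\le s.\tag{$I_t$}$$
The initial weights are $1$-balanced and satisfy $(I_0)$.

**Lemma 3.** *Suppose that the weights before stage $t$ are $C$-balanced and satisfy $(I_{t-1})$. There are $c>0$ and $C'$, depending only on $(m,C)$, such that the following holds with probability at least $c$. The stage does not give up, the new weights are $C'$-balanced and satisfy $(I_t)$, and their totals $w_i'$ obey*
$$w_i'\ge z_k\ge\min\{X_k,s_{k+1}\}\quad\text{for all }i,k.\tag{6}$$

*Proof.* **Reaching a high level.** Fix $k$, and let $y_0=\min\{X_k,s_{k+1}\}$. One of the levels $y=X_k/K$ lies in $[y_0,2y_0)$. Since $w_i\ge y_0$ for $i>k$, the invariant and (5) give
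$$\prod_{i=1}^m\langle y/w_i\rangle\le2^mG_{t-1}(k,y_0)\le2^m\lceil T/K\rceil.$$
By Lemma 1(a), some pool at this level is positive with probability at least $1-\exp(-8^{-m})$. Different $k$ use independent pools. So with constant probability, $z_k\ge\min\{X_k,s_{k+1}\}$ for all $k$.

Condition on outcomes of the pools for which this holds, but not on the sifting tests. The sets $A_k\cap S_i$ are then independent, and each has its original distribution conditioned on being nonempty. By Lemma 1(b), with probability at least $4^{-Cm^2}$,
$$|A_k\cap S_i|=1\quad\text{whenever }s_i\le z_k.\tag{7}$$
Condition on (7) as well. This does not affect the sets $A_k\cap S_i$ with $s_i>z_k$.

**Balance.** Consider the total weight that $B_k$ adds to the non-essential items of $A_k\cap S_i$. It is zero if $s_i\le z_k$. Otherwise, by Lemmas 1(c) and 2, its expectation is at most
$$(1+C)\frac{s_i}{z_k}\cdot K_k^{-m^2-1}\cdot X_kK_k^{m^2}=(1+C)s_i.$$
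By Markov's inequality and a union bound, with probability at least $1/2$ this weight is at most $2m^2(1+C)s_i$ for all $(i,k)$. Each $A_k$ has at most one essential item in $S_i$, and that item adds at most $1/2$ to the sum defining balance. The new weights are therefore $C'$-balanced with $C'=C+m+2m^3(1+C)$.

**The invariant.** By (7) and Lemma 2, every set with $s_i\le z_k$ has $w_i'\ge X_kK_k^{m^2}\ge z_k$. Every other set has $w_i'\ge s_i>z_k$. This proves (6). Moreover,
$$w_i'\ge X_kK_k^{m^2}\quad\text{for all }i\le k+1.\tag{8}$$
Indeed, if $K_k=1$, this follows from (6). If $K_k>1$, then $z_k<X_k$, so (6) forces $z_k\ge s_{k+1}\ge s_i$.

Now fix $j\le m-1$ and $y\le s$. Let $k$ be the least index in $\{0,\dots,j-1\}$ with $K_k\le T^{1/m^2}$, or let $k=j$ if there is none. If $k\ge1$, then (8) for $k-1$ gives $w_i'\ge T\ge y$ for all $i\le k$. Thus the first $k$ factors in $(I_t)$ equal $1$, which settles the case $k=j$.

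If $k<j$, then (6) and (8) give
$$\prod_{i\le j}\langle y/w_i'\rangle\le\Big\langle\frac y{X_kK_k^{m^2}}\Big\rangle\Big\langle\frac y{z_k}\Big\rangle^{j-k-1}.$$
There are two cases.

- If $y\ge X_kK_k^{m^2}$, the right side equals $(y/X_k)^{j-k}K_k^{j-k-1-m^2}$, which is at most $G_t(j,y)$.
- Otherwise, the first factor is $1$. By (4), $z_k\ge X_kT^{-1/m^2}\ge x_t(k+1)$. So the right side is at most $\langle y/x_t(k+1)\rangle^{j-k-1}\le G_t(j,y)$. ∎

We now turn to step 2. By induction, with probability $\Omega(1)$ the final weights are $O(1)$-balanced and satisfy $(I_g)$, together with
$$\min_iw_i\ge z\ge\min\{x_g(m-2),s_{m-1}\}.\tag{9}$$
For $g=0$, this holds trivially. Condition on this event.

We claim that $G_g(m-1,s)\le N$. Take $k\le m-2$ and a minimizer for $h_g(k)$. If it has a zero entry, then $x_g(k)\ge T^2\ge s$. Otherwise, (3) with $\ell_{g+1}=m-1-k$ gives $(s/x_g(k))^{m-1-k}\le N$. This proves the claim, and consequently
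$$x_g(m-2)\ge s/N,\qquad G_g(m-1,y)\le\langle Ny/s\rangle\quad(y\le s).\tag{10}$$

By Lemma 1, a pool at level $y\ge s_j$ is a key for $S_j$ with probability $\Omega(1/D)$, where $D=\prod_{i\ne j}\langle y/w_i\rangle$. For each $j$, we exhibit such a level at which at least $D/2$ pools are output.

- If $j=m$, use $y=s$. Then $D\le N$ by $(I_g)$ and (10).
- If $j<m$ and $z\ge s_{m-1}$, use $y=z$. Then $D=1$ by (9).
- If $j<m$ and $z<s_{m-1}$, then (9) and (10) give $s_m>z\ge s/N$. Hence some output level $y=s/K$ lies in $[s_m,2s_m)$. At this level, $D\le2G_g(m-1,y)\le2\lceil N/K\rceil$.

Thus, for each $j$, one run outputs a key for $S_j$ with probability $\Omega(1)$. We run $O(1)$ independent copies in parallel and merge their outputs. This gives keys for all $j$ with probability at least $0.999$.

#### 3) Complexity

For each $(t,k)$, the number of tests is
$$\sum_K\lceil T/K\rceil\cdot O(1+\log K)=O(T+\log^2X_k)=O(T),$$
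since $K$ ranges over powers of two and $X_k\le T^{2q}$. Step 2 outputs $O(N)$ sets. This completes the proof of Proposition 1. ∎

### C. From keys to recovery

#### 1) Encoding and decoding procedure

For a candidate $P$, let $\Gamma(P)=\{v:P\cup\{v\}\text{ is positive}\}$. This set equals $[n]$ if $P$ is positive, equals $S_j$ if $P$ is a key for $S_j$, and is empty otherwise. It therefore suffices to compute $\Gamma(P)$ for every candidate, and to output the distinct values other than $\emptyset$ and $[n]$.

One can compute $\Gamma(P)$ directly with $n$ tests. Alternatively, we use the standard elimination decoder [2]. Draw $b$ random sets $R$, each including every item independently with probability $1/(s+1)$. Test each $P\cup R$, and eliminate the items of $R$ whenever the outcome is negative.

#### 2) Correctness

No item of $\Gamma(P)$ is eliminated. If $v\notin\Gamma(P)$, then $P\cup\{v\}$ misses some $S_i$, and $R$ contains $v$ and misses $S_i$ with probability at least $1/(e(s+1))$. So $v$ survives with probability at most $\exp(-b/(e(s+1)))$. This gives two ways to finish, each with failure probability at most $0.001$.

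- **One stage.** If $N\le n^m$, then by a union bound $b=O(s\log n)$ suffices to compute every $\Gamma(P)$. The cheaper of elimination and direct testing uses $O(NQ)$ tests.
- **Two stages, for $N=1$.** Take $b=\lceil e(s+1)\log(n/s)\rceil$. In the same stage, test each candidate, and discard the positive ones. Each remaining candidate has at most $2s$ survivors in expectation. By Markov's inequality, there are $O(s)$ survivors in total with probability at least $0.999$, and we give up otherwise. In the second stage, test $P\cup\{v\}$ for each survivor $v$ of each candidate $P$.

#### 3) Complexity

For Theorem 1, take $g=q$, $T=s$ and $N=1$. Any tuple in (3) has $\ell_1+\dots+\ell_q\le m-2\le q^2$. By the Cauchy–Schwarz inequality, $\sum_{t\le q}1/\ell_t\ge1$, so (3) holds. The two ways of finishing give $T_{q+1}=O(Q)$ and $T_{q+2}=O(s\log(n/s))$. Together with (1), the latter proves Theorem 1(iii).

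For Theorem 2, take $g=r-1$, $T=\max\{Q,\Psi_r\}$ and $N=T/Q$. By monotonicity, it suffices to check (3) for tuples with sum exactly $m-1$. For these, the left side is $T^{H(\ell)}Q^{-1/\ell_r}$, which is at least $s$ by (2). Finishing in one stage gives $T_r=O(T+NQ)=O(T)$.

## III. Lower Bounds

If $s$ is bounded, then $Q$ and $\Psi_r$ are $O(\log n)$, and (1) suffices. We therefore assume that $s$, and hence $n$, exceeds a sufficiently large constant.

For the last stage of an algorithm, we need a version of the non-adaptive bound of [4] in which large tests are discounted. It is proved in Appendix A.

**Lemma 4.** *There is $c_0=c_0(m)>0$ such that the following holds for all sufficiently large $s$. Let $n/2\le|V|\le n$, and let $D\subseteq V$ include each item independently with probability $p\in[\frac s{2n},\frac sn]$. Let $\mathcal F$ be a list of at most $n^m$ subsets of $V$ with*
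$$M(\mathcal F):=\sum_{A\in\mathcal F}(1+p|A|)^{-m}\le c_0Q.$$
*Then any decoder that is told which members of $\mathcal F$ meet $D$ recovers $D$ with probability at most $1/2$.*

### A. Layered instances

Take positive integers $\ell_1,\dots,\ell_g$ with sum $m-1$, and real numbers $\rho_1,\dots,\rho_g\ge1$ with product $s$. Divide $S_1,\dots,S_{m-1}$, in order, into *layers* $1,\dots,g$, with $\ell_t$ sets in layer $t$. Layer $g+1$ consists of $S_m$. Set
$$\sigma_t=\max\{400m,\ \rho_1\cdots\rho_{t-1}/2\}.$$
Then $\sigma_1\le\dots\le\sigma_{g+1}=s/2$ and $\sigma_t/\sigma_{t+1}=O(1/\rho_t)$.

Independently assign each item to at most one set, choosing any given set of layer $t$ with probability $\sigma_t/n$. These probabilities sum to at most $1/4$. By Chebyshev's inequality, with probability at least $0.99$, every set in every layer $t$ has size in $[\sigma_t/2,3\sigma_t/2]$. Call such an instance *typical*. A typical instance is valid for Problem 1, and its sets cover at most $3n/8$ items.

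Consider an algorithm with at least $g$ stages that succeeds with probability $0.99$ on every typical instance. In particular, the algorithm may know every set size to within a factor of three. Truncate it so that it makes at most $T$ tests on every sequence of answers. Then fix its random choices so that it succeeds with probability at least $0.98$ on the random instance.

In the *masked run*, each test of stage $t<g$ is declared positive if and only if it meets all sets in layers $1,\dots,t$. In this run, the tests of stage $t\le g$ depend only on the layers before $t$.

**Lemma 5.** *The true and masked runs have the same answers in stages $1,\dots,g-1$, except with probability $O\big(T\sum_{t<g}\rho_t^{-\ell_t}\big)$.*

*Proof.* A first discrepancy in stage $t$ requires a test of the masked run that meets every set of layer $t$ and misses some later set. Condition on the layers before $t$. This fixes the tests of stage $t$. The remaining items are still assigned independently, with all probabilities multiplied by a common factor $\beta\in[1,4/3]$.

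Consider a test with $a\ge\ell_t$ remaining items. Take a union bound over one item for each set of layer $t$, and over the missed set. The probability of the above event is at most
$$m\Big(\frac{a\beta\sigma_t}n\Big)^{\ell_t}\exp\Big(-\frac{(a-\ell_t)\beta\sigma_{t+1}}n\Big)=O\big((\sigma_t/\sigma_{t+1})^{\ell_t}\big),$$
because $u^{\ell_t}e^{-u}$ is bounded for $u\ge0$. Now sum over tests and stages. ∎

Conditional on $S_1,\dots,S_{m-1}$, every other item lies in $S_m$ independently with a fixed probability $p\in[\frac s{2n},\frac sn]$. We use this $p$ in Lemma 4. Below, $c>0$ is a sufficiently small constant.

### B. The bound $T_r=\Omega(\Psi_r)$ when $\Psi_r\ge Q$

Let $\ell$ attain $\Psi=\Psi_r$ in (2). Take $g=r$ and
$$\rho_t=\Psi^{1/\ell_t}\quad(t<r),\qquad\rho_r=(\Psi/Q)^{1/\ell_r}.$$
These numbers are at least $1$ and have product $s$. Suppose that an $r$-stage algorithm uses $T\le c\Psi$ tests. By Lemma 5, the two runs differ before stage $r$ with probability at most $0.1$.

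Let $V=[n]\setminus(S_1\cup\dots\cup S_{m-1})$. Let $\mathcal F$ list the sets $A\cap V$, where $A$ ranges over the stage-$r$ tests of the masked run that meet every set of layer $r$. All other tests of that stage are negative.

To bound $\mathbb EM(\mathcal F)$, condition on the layers before $r$, and consider a test $A$ with $a\ge\ell_r$ remaining items. Take a union bound over one item of $A$ for each set of layer $r$. Given the assignments of these items, $|A\cap V|$ is binomial with $a-\ell_r$ trials and success probability at least $3/4$. By Hoeffding's inequality, it is at least $(a-\ell_r)/2$ except with probability $e^{-(a-\ell_r)/8}$. Hence the expected contribution of $A$ to $M(\mathcal F)$ is at most
$$\Big(\frac{2a\sigma_r}n\Big)^{\ell_r}\cdot O\big((1+pa)^{-m}\big)=O\big((\sigma_r/s)^{\ell_r}\big)=O(Q/\Psi).$$
Thus $\mathbb EM(\mathcal F)=O(cQ)$, and $M(\mathcal F)\le c_0Q$ with probability at least $0.9$.

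Both $V$ and $\mathcal F$ are determined by $S_1,\dots,S_{m-1}$, and $|V|\ge n/2$ with probability at least $0.99$. Complete the masked run by answering stage $r$ truthfully. Given $S_1,\dots,S_{m-1}$, its output depends only on which members of $\mathcal F$ meet $S_m$, and a correct output identifies $S_m$. By Lemma 4, the algorithm succeeds with probability at most $0.1+0.1+0.01+0.5<0.98$. This is a contradiction.

### C. The bound $T_{q+1}=\Omega(Q)$

There are positive integers $\ell_1,\dots,\ell_q$ with sum $m-1$ such that
$$\eta:=1-\sum_{t<q}1/\ell_t>0.\tag{11}$$
For $q=1$, take $\ell_1=m-1$. For $q\ge2$, we have $m-2>(q-1)^2$, so we can take $\ell_q=1$, $\ell_2=\dots=\ell_{q-1}=q-1$ and $\ell_1\ge q$.

If $s\le n^{1-\eta/3}$, then (1) already gives $\Omega(Q)$. Otherwise, take $g=q$, $\rho_t=n^{1/\ell_t}$ for $t<q$, and $\rho_q=s/n^{1-\eta}$. Suppose that a $(q+1)$-stage algorithm uses $T\le cQ\le cn$ tests. By Lemma 5, the two runs differ before stage $q$ with probability at most $0.1$.

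We next show that stage $q$ reveals little about $S_m$. Condition on the layers before $q$, and disregard their items. Call a stage-$q$ test of the masked run *small* if it has at most $d=(n/s)\log^2n$ items. With probability $1-o(1)$, every test that is not small meets $S_m$.

Let $U$ be the union of the small tests that meet $S_{m-1}$. This set lies in layer $q$, and $\sigma_q=O(n^{1-\eta})$. Therefore
$$\mathbb E|U|\le T\cdot d\cdot\frac{2d\sigma_q}n=O(n^{1-\eta/3}\log^4n)=o(n).$$

Extend the masked run through stage $q$ by answering small tests truthfully, and all other tests as though they met $S_m$. This adds a discrepancy with probability $o(1)$. The answers, and hence the tests of stage $q+1$, are determined by $S_1,\dots,S_{m-1}$ and $S_m\cap U$.

Condition on these sets, and put $V=[n]\setminus(S_1\cup\dots\cup S_{m-1}\cup U)$. With probability at least $0.99-o(1)$, we have $|V|\ge n/2$. Since $U$ depends only on $S_1,\dots,S_{m-1}$, the items of $V$ still lie in $S_m$ independently with probability $p$. The tests of the last stage, restricted to $V$, form a list with $M(\mathcal F)\le T\le c_0Q$. By Lemma 4, the success probability is at most $0.1+0.01+0.5+o(1)<0.98$. This is a contradiction.

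### D. Completing the proofs

Section III-C completes Theorem 1(ii). It also gives $T_r\ge T_{q+1}=\Omega(Q)$ for $r\le q$. Together with Section III-B, this completes Theorem 2.

Finally, the tuple in (11) has $1+1/\ell_q=H(\ell)+\eta$. Since $Q\ge s$, we obtain $\Psi_q\ge s^{1+\eta/H(\ell)}$, which proves Theorem 1(i). ∎

## IV. Conclusion

For every fixed $m$, we have determined the randomized test complexity of ConcGT up to a constant factor, for all numbers of stages and all $s\le n/(2m)$. The counting bound is reached after $\sqrt m+O(1)$ stages and no sooner. Our constants grow rapidly with $m$, and we have not tried to optimize them. It remains open to attain the same trade-off with polynomial dependence on $m$, or with sublinear decoding time.

## References

[1] T. V. Bui and J. Scarlett, "Concomitant group testing," arXiv:2309.04221, 2023.

[2] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," *Found. Trends Commun. Inf. Theory*, 2019.

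[3] A. De Bonis, L. Gąsieniec, and U. Vaccaro, "Optimal two-stage algorithms for group testing problems," *SIAM J. Comput.*, 2005.

[4] W. H. Bay, E. Price, and J. Scarlett, "Optimal non-adaptive probabilistic group testing in general sparsity regimes," *Information and Inference*, 2022.

[5] M. Aldridge, "Individual testing is optimal for nonadaptive group testing in the linear regime," *IEEE Trans. Inf. Theory*, 2019.

[6] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," in *Proc. COLT*, 2020.

[7] H. Abasi, N. H. Bshouty, and H. Mazzawi, "On exact learning monotone DNF from membership queries," in *Proc. ALT*, 2014.

[8] A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii, and V. Yu. Shchukin, "On multistage learning a hidden hypergraph," arXiv:1601.06705, 2016.

[9] E. Balkanski, O. Hanguir, and S. Wang, "Learning low degree hypergraphs," in *Proc. COLT*, 2022.

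[10] R. M. Karp, E. Upfal, and A. Wigderson, "The complexity of parallel search," *J. Comput. Syst. Sci.*, 1988.

[11] S. Khanna, A. Putterman, and J. Song, "Optimal parallel basis finding in graphic and related matroids," preprint, 2025.

## Appendix A: Proof of Lemma 4

Note that $p\le1/4$. The implied constants below do not depend on $c_0\le1$.

**The case $s\le n^{0.99}$.** Let $Y$ be the vector of outcomes. A test $A$ misses $D$ with probability at most $e^{-p|A|}$, and the binary entropy of $x$ is at most $2\sqrt x$. So the entropy of $Y$ is at most $\sum_A2e^{-p|A|/2}\le h$, where $h=O(c_0s\log n)$.

By Markov's inequality, with probability at least $0.9$ the observed value of $Y$ has probability at least $e^{-10h}$. There are at most $e^{10h}$ such values, and each is decoded to one set. Also, $|D|\ge s/8$ with probability at least $0.9$, and any particular set of at least this size has probability at most $p^{s/8}\le n^{-s/800}$. The success probability is therefore at most $0.2+e^{10h}n^{-s/800}$. This is below $1/2$ for small $c_0$ and large $s$.

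**The case $s>n^{0.99}$.** We adapt the disguised-item method of [4]–[6]. Call a test *large* if it has more than $(\log^2n)/p$ items. By the Chernoff bound, with probability $1-o(1)$ every large test contains at least two items of $D$.

The other tests have at most $n^{0.02}-1$ items each, and their number is at most $(1+\log^2n)^mM(\mathcal F)\le n^{1.01}$. Let $W$ be the set of items lying in more than $n^{0.1}$ of them. Then $|W|\le n^{0.93}$.

Form $\mathcal F'$ by discarding the large tests and the tests that meet $D\cap W$, and deleting $W$ from the rest. Since $e^{-u}=O((1+u)^{-m})$ and $(1+u)(1+v)\ge1+u+v$ for $u,v\ge0$,
$$\mathbb EM(\mathcal F')\le\sum_{A\in\mathcal F}e^{-p|A\cap W|}(1+p|A\setminus W|)^{-m}=O(M(\mathcal F)).$$
Hence $M(\mathcal F')=O(c_0Q)$ with probability at least $0.9$. Condition on a value of $D\cap W$ for which this holds.

The list $\mathcal F'$ contains at most $2^mM(\mathcal F')=O(c_0n)$ singleton tests. For $v\in V\setminus W$, define
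$$L_v=-\sum_{A\in\mathcal F':\,v\in A,\ |A|\ge2}\log\big(1-(1-p)^{|A|-1}\big).$$
We have $|A|-1\ge|A|/2$ in this sum, and the function $-u(1+u)^m\log(1-e^{-u/2})$ is bounded on $(0,\infty)$. Therefore
$$\sum_vL_v=O\big(M(\mathcal F')/p\big)=O(c_0n\log n).$$
For small $c_0$, it follows that at least $n/4$ items of $V\setminus W$ lie in no singleton test and have $L_v\le0.1\log n$. Call these items *good*.

The *neighborhood* of an item consists of the item itself and all items sharing a test of $\mathcal F'$ with it. Each neighborhood has size at most $n^{0.12}$. We can therefore greedily choose at least $n^{0.76}/4$ good items with disjoint neighborhoods.

For each chosen $v$, consider the event that $v\in D$ and every test of $\mathcal F'$ containing $v$ contains another item of $D$. Increasing events are positively correlated under a product measure (Harris's inequality), so this event has probability at least $pe^{-L_v}\ge n^{-0.11}/2$. These events are independent, so one of them occurs with probability $1-o(1)$.

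Altogether, with probability at least $0.9-o(1)$, there is $v\in D$ such that $D$ and $D\setminus\{v\}$ give the same outcomes on all of $\mathcal F$. Since $p<1/2$, the set $D\setminus\{v\}$ is strictly more probable than $D$. The maximum a posteriori decoder, which is optimal, then fails. ∎
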